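# Size–Error Trade-offs for DNNFs That Approximate Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how well a DNNF circuit of size at most $2^s$ can approximate the linear orders over $n$ candidates, encoded by pairwise comparisons, for $5\log n\le s\le n$. If it accepts only linear orders, the largest possible number of models is $(\Theta(s))^n$. If it accepts all linear orders, the smallest possible number of models is $2^{\Theta(n^2\log s/s)}$. We also show that accepting a constant fraction of the linear orders with at most $(n!)^{1+o(1)}$ models requires size $2^{n-o(n)}$. This last bound fails if $o(1)$ is replaced by any positive constant.

## 1 Introduction

This paper concerns the representation of preferences by Boolean circuits in *Decomposable Negation Normal Form (DNNF)* [6]. Motivated by judgment aggregation, de Haan [9] proved that a DNNF circuit whose models are exactly the linear orders over $n$ candidates has size $2^{\Omega(n)}$. This leaves open whether a small circuit can come close, by missing some orders or admitting some intransitive relations. We strengthen the theorem to a trade-off between size and error.

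Suppose that a DNNF circuit of size at most $2^s$, where $\log n\le s\le n$, has $M$ models, of which $L$ are linear orders. We prove the following.

- **(A)** $L\le (O(ks))^n+2^{-kn}M$ for every integer $k\ge1$.
- **(B)** If $L\ge 2^{-s}n!$, then $M\ge 2^{\Omega(n^2\log s/s)}$.
- **(C)** If $M\le (n!)^{1+o(1)}$, then the size is at least $2^{n-o(n)}L/n!$.

Each statement gives de Haan's theorem when $L=M=n!$. For $s\ge5\log n$, we give constructions that match (A) when $L=M$ and match (B) when $L=n!$, up to the implied constants. We also show that the hypothesis of (C) cannot be relaxed to $M\le(n!)^{1+\delta}$ for a fixed $\delta>0$.

For exact representation, the proof in [9] gives the bound $2^{n/5200}$. The same paper contains a circuit of size $O(n^22^n)$, credited to Mengel. The best lower bound that we know of in the literature is $(3/2)^{n/2}/n^{O(1)}$. It follows from two results: (1) DNNF circuits yield extended formulations of comparable size [5], and (2) the linear ordering polytope has extension complexity at least $(3/2)^{\lfloor n/2\rfloor}$, as observed in [7] using work of Maksimenko and of Kaibel and Weltge. Statement (C) reaches the optimal base $2$, even when all but an $n^{-o(n)}$ fraction of the models are wrong.

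For circuits that accept only linear orders, the argument of [9] gives $L\le2^{s-\Omega(n)}n!$. At polynomial size, (A) lowers this to $(O(\log n))^n$. Work on set systems with many maximal chains [1, 2] addresses a related question, which amounts to considering only subcircuits of Mengel's circuit.

De Colnet and Mengel [8] proved lower bounds for *strong approximation* of linear codes by deterministic DNNF circuits. In this notion, the number of errors is at most a fixed fraction, less than one, of the number of models of the target. They asked for such bounds without determinism. Statement (C) provides one for linear orders.

Our proofs build on the connection between gates and rectangles [4], which is also the basis of [9]. For (A) and (B) we cut a computation in many places, as is done for branching programs [3]. We then measure how much each part reveals about the positions of the candidates.

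## 2 Preliminaries

Logarithms are to base $2$, and $n\ge2$.

### 2.1 Linear Orders

We identify the variables $X=\{x_{u,v}:1\le u<v\le n\}$ with the edges of the complete graph on $[n]$, and write $x_{v,u}$ for $\neg x_{u,v}$. A linear order is given by a bijection $\pi:[n]\to[n]$, where $\pi(v)$ is the *position* of $v$. We identify it with the assignment that makes $x_{u,v}$ true exactly when $\pi(u)<\pi(v)$.

### 2.2 DNNF Circuits

A *DNNF circuit* $C$ is a rooted acyclic circuit of $\wedge$- and $\vee$-nodes over literals and constants, in which the children of each $\wedge$-node have pairwise disjoint sets of variables. We write $\mathsf{Var}(g)$ for the set of variables below a node $g$. The size $|C|$ counts nodes and arcs. We let $\mathsf{Mod}(C)\subseteq\{0,1\}^X$ be the set of models, $M(C)$ its cardinality, and $L(C)$ the number of linear orders in it.

We may assume that $C$ is satisfiable. Removing constants, splitting nodes and smoothing [6] gives an equivalent DNNF circuit with $O(n^2|C|)$ nodes such that:

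- every leaf is a literal, and every node has at most two children;
- the children of an $\vee$-node have the same variables;
- the root has variable set $X$.

In the lower bounds, nodes always refer to this normal form.

A *proof tree* of a model $\alpha$ is obtained by starting at the root and following all children of each $\wedge$-node and one satisfied child of each $\vee$-node. It is a tree, and each variable occurs in exactly one of its leaves.

### 2.3 Pieces and Cuts

A *piece* is a pair $P=(g,F)$, where $g$ is a node and $F$ is a set of at most two nodes whose variable sets are disjoint subsets of $\mathsf{Var}(g)$. Its edge set is
$$E_P=\mathsf{Var}(g)\setminus\bigcup_{h\in F}\mathsf{Var}(h).$$
Let $R_P$ be the set of assignments to $E_P$ that satisfy $g$ when combined with any models of the nodes in $F$. If $|C|\le2^s$ and $s\ge\log n$, there are at most $2^{as}$ pieces, for an absolute constant $a$ that we now fix.

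Take a set of nodes of a proof tree that contains the root. For a member $g$, let $F_g$ consist of the members whose nearest proper ancestor in the set is $g$. If always $|F_g|\le2$, we call the set of pieces $(g,F_g)$ a *cut*. The edge sets of a cut partition $X$.

**Lemma 1.** *Let $Q$ be a cut of a proof tree of $\alpha$.*

1. *We have $\alpha\in\prod_{P\in Q}R_P\subseteq\mathsf{Mod}(C)$.*
2. *Let $b>0$, and give the pieces of $Q$ weights in $[0,b]$ with total $w$. Then $Q$ can be partitioned into at most $2w/b+1$ groups, each of weight at most $3b$, such that the unions of the edge sets in the groups are the edge sets of a cut.*

*Proof.* (1) Let $P=(g,F_g)$. Combining $\alpha|_{E_P}$ with any models of the nodes in $F_g$ satisfies the part of the proof tree between $g$ and $F_g$. So $\alpha|_{E_P}\in R_P$. The inclusion follows from the definition of $R_P$, by induction from the bottom of the cut.

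(2) View $Q$ as a tree in which each member has at most two children, and process it bottom-up. The load of a member is its weight plus the loads of its unmarked children. Mark the member if its load exceeds $b$. All loads are at most $3b$, and at most $w/b$ members are marked.

Next mark the root and all lowest common ancestors of marked members. This adds at most $w/b+1$ marks. Group each unmarked member with its nearest marked ancestor. The additional marks only split groups, so each group weighs at most $3b$. The marked set is closed under lowest common ancestors, so it defines a cut. ∎

The set of all nodes of a proof tree defines a cut whose pieces have at most one edge each. Part (2) therefore also applies to weights on edges.

**Observation 2.** *Let $\lambda\ge1$ and $b>0$. A graph with at most $\lambda^2b^2$ edges has at most $\lambda\sum_v\min(\deg v,b)$ edges.*

*Proof.* If $h$ vertices have degree above $b$, they span at most $\min(h^2,\lambda^2b^2)\le\lambda bh$ edges. Every other edge is counted in the degree of one of the remaining vertices. ∎

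## 3 The Results

We prove three lower bounds. Throughout, $s$ is an integer.

**Theorem 3.** *There is a constant $c$ such that, for all $s\ge\log n$ and all integers $k\ge1$, every DNNF circuit $C$ over $X$ of size at most $2^s$ satisfies*
$$L(C)\le(cks)^n+2^{-kn}M(C).$$

In particular, if at least a $2^{-(k-1)n}$ fraction of the models are linear orders, then $L(C)\le2(cks)^n$.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $s$ with $\log n\le s\le n$. Every DNNF circuit $C$ over $X$ of size at most $2^s$ with $L(C)\ge2^{-s}n!$ satisfies*
$$M(C)\ge2^{cn^2\log s/s}.$$

**Theorem 5.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, every DNNF circuit $C$ over $X$ with $M(C)\le(n!)^{1+\delta}$ satisfies*
$$|C|\ge2^{(1-\varepsilon)n}\,L(C)/n!.$$

### 3.1 Small Circuits Accept Few Orders or Mostly Non-Orders

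For Theorem 3 we may assume $k\ge2$, by doubling $c$. Put $t=ks$. We may also assume $t<n$, since $L(C)\le n^n$. The *coarse positions* of $\pi$ form the vector $z_\pi$ with $z_\pi(v)=\lceil\pi(v)/t\rceil$.

We will find $k$ disjoint parts of a proof tree that each nearly determine $z_\pi$. These parts can be varied independently, but in a linear order they must agree.

Let $c_1=1000$. A *predictor* $\Delta$ consists of:

- at most $c_1n/s$ pieces, with disjoint edge sets and nonempty sets $R_P$;
- at most $c_1n/s$ candidates, called *landmarks*, each with a label in $[n]$;
- a direction, left or right, for every candidate.

Since $s\ge\log n$, there are $2^{O(n)}$ predictors. Let $R_\Delta$ be the product of the sets $R_P$ over the pieces of $\Delta$.

Each $\beta\in R_\Delta$ gives a *prediction* $y_\Delta(\beta)\in\mathbb Z^n$, whose entry at $v$ is $\lceil p/t\rceil$ for the following $p$. Consider the landmarks joined to $v$ by an edge on which $\beta$ is defined. If $v$ points left, $p$ is the largest label among those that $\beta$ places before $v$. If $v$ points right, $p$ is the smallest label among those that $\beta$ places after $v$. If there is no such landmark, $p=1$. We write $y_\Delta(\pi)$ for the prediction of the restriction of $\pi$.

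The permitted errors are
$$D=\Big\{e\in\mathbb Z^n:\prod_v\max(1,|e_v|)\le2^{c_1n}\Big\}.$$
Since $\sum_{i\in\mathbb Z}\max(1,|i|)^{-2}<5$, we have $|D|\le2^{2c_1n}5^n$.

**Lemma 6.** *Every linear order $\pi$ accepted by $C$ has a cut $Q$ with at most $7kn/s$ pieces, and predictors $\Delta_1,\dots,\Delta_k$ using disjoint subsets of $Q$, such that $y_{\Delta_j}(\pi)-z_\pi\in D$ for all $j$.*

*Proof.* The *length* of an edge $\{u,v\}$ is $|\pi(u)-\pi(v)|$. Give an edge of length $d$ the weight $\min(1,(t/d)^{3/2})$. There are at most $n$ edges of each length, so the total weight is at most $3nt$. Lemma 1 with $b=s^2$ gives a cut $Q$ with at most $6nt/s^2+1\le7kn/s$ pieces, each of weight at most $3s^2$.

We first show that most candidates have short edges in many pieces. Fix an integer $q\ge1$ with $qt<n$, and call an edge *short* if its length is at most $qt$. Each piece has at most $3s^2q^{3/2}$ short edges. Let $d(v,P)$ be the number of short edges of $P$ at $v$, and put
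$$B=\Big\{v:\sum_{P\in Q}\min(d(v,P),s)<q^{1/8}t\Big\}.$$

Apply Observation 2, with $b=s$ and $\lambda=2q^{3/4}$, to the short edges of each piece that lie inside $B$. Summing over the pieces shows that $B$ spans at most $2q^{7/8}t|B|$ short edges.

Now divide the positions into at most $2n/(qt)$ intervals of length at most $qt$, and count ordered pairs of members of $B$ in a common interval. By Cauchy–Schwarz,
$$\frac{|B|^2qt}{2n}\le|B|+4q^{7/8}t|B|.$$
Hence $|B|\le10nq^{-1/8}$.

Make each candidate a landmark with probability $1/s$, and give each piece of $Q$ a uniformly random color in $[2k]$, all independently. Let $\rho_j(v)$ be the least length of an edge from $v$ to a landmark in a piece of color $j$. If there is none, let $\rho_j(v)=n$.

The probability that $P$ has color $j$ and contains a short edge from $v$ to a landmark is
$$\frac{1-(1-1/s)^{d(v,P)}}{2k}\ge\frac{\min(d(v,P),s)}{4t}.$$
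For fixed $v$ and $j$ these events are independent, because different pieces join $v$ to disjoint sets of candidates. So for $v\notin B$ we have $\Pr[\rho_j(v)>qt]\le\exp(-q^{1/8}/4)\le4q^{-1/8}$. Therefore
$$\sum_v\Pr[\rho_j(v)>qt]\le14nq^{-1/8}.$$
This also holds when $qt\ge n$, as the left side is then zero. Summing over $q=1,2,4,\dots$ gives
$$\mathbb E\sum_v\log\lceil\rho_j(v)/t\rceil\le\frac{14n}{1-2^{-1/8}}\le170n.$$

Call color $j$ *good* if it has at most $c_1n/s$ pieces and $\sum_v\log\lceil\rho_j(v)/t\rceil\le c_1n$. A color has at most $3.5n/s$ pieces in expectation, so by Markov's inequality it is good with probability at least $3/4$. Thus, with probability at least $1/2$, at least $k$ colors are good. The probability of more than $c_1n/s$ landmarks is at most $1/c_1$. Fix an outcome with at least $k$ good colors and at most $c_1n/s$ landmarks.

For each of $k$ good colors $j$, form a predictor from the pieces of that color. Label the landmarks by their positions in $\pi$. Direct each $v$ towards a landmark attaining $\rho_j(v)$, if one exists. Then $|p-\pi(v)|\le\rho_j(v)$, so the prediction at $v$ differs from $z_\pi(v)$ by at most $\lceil\rho_j(v)/t\rceil$. The error vector therefore lies in $D$. ∎

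*Proof of Theorem 3.* Choose an absolute constant $A$ such that there are at most $2^{An}$ predictors, at most $2^{An}$ vectors in $D$, and at most $2^{Akn}$ sets of at most $7kn/s$ pieces. Let $\gamma=6A+2$.

Call a vector *popular* if, for some predictor $\Delta$, it is the prediction of at least a $2^{-\gamma n}$ fraction of $R_\Delta$. There are at most $2^{(A+\gamma)n}$ popular vectors. For each accepted order, fix a cut and predictors as in Lemma 6. We count two kinds of orders.

(i) *Some $y_{\Delta_j}(\pi)$ is popular.* Then there are at most $2^{(2A+\gamma)n}$ possibilities for $z_\pi$. Each is shared by at most $t^n$ orders. This gives at most $(2^{2A+\gamma}ks)^n$ orders.

(ii) *No $y_{\Delta_j}(\pi)$ is popular.* Specify $Q$, the $k$ predictors and the $k$ error vectors, in at most $2^{3Akn}$ ways. Next specify $\pi$ on all pieces of $Q$ not used by $\Delta_2,\dots,\Delta_k$. This determines $y_{\Delta_1}(\pi)$, hence $z_\pi$, and hence all the other predictions. These are not popular, so for each $j\ge2$ at most $2^{-\gamma n}|R_{\Delta_j}|$ restrictions remain possible. By Lemma 1, $\prod_{P\in Q}|R_P|\le M(C)$. As $k-1\ge k/2$, the number of these orders is at most
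$$2^{3Akn}\,2^{-\gamma(k-1)n}M(C)\le2^{-kn}M(C).$$
Adding the two counts proves the theorem. ∎

### 3.2 Small Circuits Accepting Many Orders Have Many Models

For $s=o(n)$, Theorem 3 gives Theorem 4 without the factor $\log s$. To obtain that factor, we consider a random order.

Let $K$ be a sufficiently large constant, and put
$$b=Ks,\qquad\theta=(a+2)s,\qquad\ell=\log(6b^2).$$
Split $[n]$ into two sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. An edge between the sides is *crossing*. Let $N(v,P)$ be the set of candidates joined to $v$ by a crossing edge of $P$.

Choose independent uniform points $\xi_v\in[0,1]$, and let $\pi$ be the uniformly random order that they induce. The points of a set $N\subseteq[n]$ divide $[0,1]$ into *gaps*. Define $H(N)=\sum g\log(1/g)$, where the sum is over the lengths $g$ of the gaps. The gaps of a union form the common refinement, so subadditivity of entropy gives
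$$H(N\cup N')\le H(N)+H(N').$$

**Lemma 7.** *Except with probability at most $5\cdot2^{-2s}$, both of the following hold.*

1. *For every candidate $v$ and piece $P$ with $|N(v,P)|\ge b/4$, we have $H(N(v,P))\ge\frac12\log s$.*
2. *For every piece $P$ with at most $3b^2$ crossing edges and $\pi|_{E_P}\in R_P$, we have*
$$\log|R_P|\ge\tfrac14\sum_vH(N(v,P))-3\theta\ell.$$

*Proof.* (1) Divide $[0,1]$ into $4s$ equal intervals. A fixed set of at least $b/4$ candidates leaves $s$ or more of them empty with probability at most $2^{4s}(3/4)^{b/4}$. For large $K$, the union bound over the at most $n2^{as}$ pairs $(v,P)$ is at most $2^{-2s}$.

Suppose that fewer than $s$ intervals are empty. A gap of length $g>1/s$ contains at least $4sg-2\ge2sg$ empty intervals. Such gaps therefore have total length at most $1/2$. The other gaps contribute at least $\frac12\log s$ to the entropy.

(2) Fix $P$ with at most $3b^2$ crossing edges and $R_P\neq\emptyset$. Fix a side $V$, and condition on the points of the other side. For $v\in V$, let $g_v$ be the length of the gap of $N(v,P)$ containing $\xi_v$, and let $Y_v=\log(1/g_v)$. The $Y_v$ are independent, and $\mathbb EY_v=H(N(v,P))$.

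The restriction $\pi|_{E_P}$ determines the gap of every $v\in V$. So at most $|R_P|$ tuples of gaps are compatible with $\pi|_{E_P}\in R_P$. A given tuple occurs with probability $\prod_vg_v$. Hence
$$\Pr\Big[\pi|_{E_P}\in R_P\text{ and }\sum_{v\in V}Y_v>\log|R_P|+\theta\Big]\le2^{-\theta}.\tag{1}$$

Let $Y'_v=\min(Y_v,\ell)/\ell$ and $\mu=\sum_{v\in V}\mathbb EY'_v$. When $Y_v$ is truncated at $\ell$, a gap of length $g<2^{-\ell}$ lowers its expectation by $g\log(2^{-\ell}/g)\le2^{-\ell}$. The nonempty sets $N(v,P)$ with $v\in V$ have at most $6b^2=2^\ell$ gaps altogether. Thus
$$\ell\mu\ge\sum_{v\in V}H(N(v,P))-1.$$
Since $2^{-y}\le1-y/2$ on $[0,1]$, independence gives $\mathbb E\,2^{-\sum Y'_v}\le2^{-\mu/2}$. By Markov's inequality,
$$\Pr\Big[\sum_{v\in V}Y'_v<\mu/2-\theta\Big]\le2^{-\theta}.\tag{2}$$

Outside the events in (1) and (2), the condition $\pi|_{E_P}\in R_P$ implies
$$\log|R_P|\ge\ell(\mu/2-\theta)-\theta\ge\tfrac12\sum_{v\in V}H(N(v,P))-3\theta\ell.$$
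Averaging over the two sides gives the claim. Over all pieces and both sides, the failure probability is at most $4\cdot2^{as-\theta}=4\cdot2^{-2s}$. ∎

*Proof of Theorem 4.* If $b>n/10$, then $n^2\log s/s\le10Kn\log n$, and the result follows from $M(C)\ge2^{-n}n!$. So assume $b\le n/10$.

The circuit accepts $\pi$ with probability at least $2^{-s}>5\cdot2^{-2s}$. Fix points for which $\pi$ is accepted and both parts of Lemma 7 hold.

Give crossing edges weight $1$ and other edges weight $0$. Lemma 1 with bound $b^2$ gives a cut $Q$ for $\pi$ with at most $n^2/b^2$ pieces, each with at most $3b^2$ crossing edges. Put
$$w_v=\sum_{P\in Q}\min(|N(v,P)|,b).$$
Observation 2 with $\lambda=2$ gives $\sum_vw_v\ge\frac12\lfloor n^2/4\rfloor\ge n^2/10$.

Fix $v$, and apply Lemma 1 to $Q$ with the weights $\min(|N(v,P)|,b)$ and bound $b$. The groups of weight below $b/4$ have total weight at most $w_v/2+b/4$. Each group weighs at most $3b$, so at least $w_v/(6b)-1/12$ groups weigh at least $b/4$.

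The edges of such a group are those of a single piece $P'$ with $|N(v,P')|\ge b/4$. By Lemma 7(1) and subadditivity, the values $H(N(v,P))$ in the group sum to at least $\frac12\log s$. Summing over the groups and then over $v$ gives
$$\sum_v\sum_{P\in Q}H(N(v,P))\ge\Big(\frac{n^2}{60b}-\frac n{12}\Big)\frac{\log s}2\ge\frac{n^2\log s}{240b}.$$

For large $n$ we have $\ell\le3\log s$. Lemma 1(1) and Lemma 7(2) now give
$$\log M(C)\ge\sum_{P\in Q}\log|R_P|\ge\frac{n^2\log s}{b}\Big(\frac1{960}-\frac{9(a+2)}K\Big).$$
For $K\ge20000(a+2)$, this is at least $n^2\log s/(1920Ks)$. ∎

### 3.3 The Optimal Base for Approximations

Fix an integer $r\ge2$, and let $m=\lfloor n/r\rfloor$. For $i\in[m]$, the $i$-th *cell* of $\pi$ consists of the candidates in positions $(i-1)r+1,\dots,ir$. Given a coloring of $X$, a cell is *pure* if all edges inside it have the same color, and *mixed* otherwise. We bound the orders with many mixed cells and those with few mixed cells separately.

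**Lemma 8.** *Let $X$ have two color classes $X_1,X_2$, let $R=R_1\times R_2$ with $R_i\subseteq\{0,1\}^{X_i}$, and let $1\le j\le m$. At most $8^n\sqrt{(n-j)!\,|R|}$ linear orders in $R$ have $j$ or more mixed cells.*

*Proof.* A mixed cell contains a candidate that meets both colors inside the cell. Choose one such candidate in each of $j$ mixed cells, and call this set $J$. Fix the sets $J$ and $\pi(J)$, in at most $4^n$ ways. The order $\sigma$ induced on $[n]\setminus J$ then determines the positions of all candidates outside $J$.

Let $R_i^\sigma$ consist of the members of $R_i$ that agree with $\sigma$ on the edges of $X_i$ avoiding $J$. The sets $R_1^\sigma\times R_2^\sigma$ are disjoint subsets of $R$.

Fix $\sigma$ and $i\in\{1,2\}$. We can recover $\pi$ from $\pi|_{X_i}$ and one bit for each $v\in J$. The bit says whether some $X_i$-neighbor of $v$ in its cell precedes $v$. If so, the last $X_i$-neighbor outside $J$ that precedes $v$ lies in the cell of $v$. If not, the first such neighbor that follows $v$ lies in that cell. Either way we learn the cell of $v$, and this cell has only one position in $\pi(J)$.

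Each $\sigma$ thus accounts for at most $2^j\min_i|R_i^\sigma|\le2^j\sqrt{|R_1^\sigma||R_2^\sigma|}$ orders. By Cauchy–Schwarz, the sum over the $(n-j)!$ choices of $\sigma$ is at most $2^j\sqrt{(n-j)!\,|R|}$. ∎

**Lemma 9.** *Color $X$ with three colors, and suppose that $p=\lfloor m/2\rfloor-3j\ge0$. At most $4^m(6r^3/4^r)^p\,n!$ linear orders have at most $3j$ mixed cells and at most $m/2$ pure cells of each color.*

*Proof.* For each $i\in[m]$, specify the color of the $i$-th cell or that it is mixed. There are at most $4^m$ choices. List the pure cells by color, and for $i\le p$ pair the $i$-th in the list with the $(i+\lceil m/2\rceil)$-th. This gives $p$ disjoint pairs, each with two different colors.

Choose $\pi$ uniformly, and condition on the union of the two cells in each pair. The splits of these unions into cells are independent, and each is uniform among $\binom{2r}r\ge4^r/(2r+1)$ possibilities.

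If two splits $(U,U')$ and $(W,W')$ of one union both have the specified colors, then $|U\cap W'|\le1$, since no edge has two colors. So they differ by at most one exchange of candidates. At most $1+r^2$ splits therefore qualify. The claim follows from $(1+r^2)(2r+1)\le6r^3$. ∎

*Proof of Theorem 5.* Assume $\varepsilon<1$. Choose $r$ with $(2+\log(6r^3))/r\le\varepsilon/4$. Put $\delta=\varepsilon/(48r)$ and $j=\lceil2\delta n\rceil$. Then $p\ge0$ for large $n$.

Take a proof tree of an accepted order $\pi$. Assign $\pi$ to a lowest node $g$ whose variables include more than half of the edges that lie inside cells. This is an $\wedge$-node with two children $g_1,g_2$. Color $X$ by the three sets $\mathsf{Var}(g_1)$, $\mathsf{Var}(g_2)$ and $X\setminus\mathsf{Var}(g)$. Each color has at most $m/2$ pure cells.

The root, $g$, $g_1$ and $g_2$ define a cut. By Lemma 1, all orders assigned to $g$ lie in one product over the three color classes, and this product has at most $M(C)$ members.

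If such an order has more than $3j$ mixed cells, some color occurs in at least $j$ of them. We then apply Lemma 8 to that color and the union of the other two. Otherwise we apply Lemma 9. Summing over $g$ and using $(n-j)!\le n!/j!$, we obtain
$$\frac{L(C)}{n!}\le O(n^2|C|)\left(3\cdot8^n\sqrt{\frac{(n!)^\delta}{j!}}+4^m\Big(\frac{6r^3}{4^r}\Big)^p\right).$$
The first term in the parentheses is $2^{-(\delta/2)n\log n+O(n)}$. The logarithm of the second is at most
$$\frac nr\big(2+\log(6r^3)\big)-n+12r\delta n+O(r)\le-(1-\varepsilon/2)n+O(r).$$
For large $n$, it follows that $L(C)/n!\le|C|\,2^{-(1-\varepsilon)n}$. ∎

### 3.4 Upper Bounds

Our constructions use Mengel's circuit [9]. Put $\Gamma_\emptyset=\top$ and, for nonempty $T\subseteq[n]$,
$$\Gamma_T=\bigvee_{u\in T}\Big(\Gamma_{T\setminus\{u\}}\wedge\bigwedge_{v\in T\setminus\{u\}}x_{u,v}\Big).$$
With shared subcircuits, $\Gamma_T$ is a DNNF circuit of size $O(|T|^22^{|T|})$ for the linear orders on $T$. Replacing the literals outside an edge set $E$ by $\top$ *projects* a DNNF circuit to $E$: the new models are the restrictions of the old ones [6].

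**Proposition 10.** *For large $n$ and $5\log n\le s\le n$, there are DNNF circuits $C_1,C_2$ of size at most $2^s$ such that*
$$L(C_1)=M(C_1)\ge(s/30)^n,\qquad L(C_2)=n!,\qquad M(C_2)\le2^{100n^2\log s/s}.$$

*Proof.* Partition $[n]$ into blocks of sizes between $s/10$ and $s/4$.

For $C_1$, conjoin the circuits $\Gamma_T$ of the blocks with literals that put the blocks in a fixed order. All models are linear orders, and there are $\prod_T|T|!\ge(s/(10e))^n$ of them.

For $C_2$, conjoin the circuits $\Gamma_T$ with, for each pair of blocks $T,T'$, the projection of $\Gamma_{T\cup T'}$ to the edges between $T$ and $T'$. Every linear order is accepted. There are at most $(10n/s)^2$ conjuncts, each with at most $s^s$ models.

Both conjunctions are decomposable, and both circuits have size $O(n^22^{s/2})\le2^s$. ∎

The circuit $\Gamma_{[n]}$ shows that the base $2$ in Theorem 5 is optimal. The next result shows that $\delta$ must tend to zero with $\varepsilon$.

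**Proposition 11.** *For every $\delta>0$ there is an $\varepsilon>0$ such that, for large $n$, some DNNF circuit of size at most $2^{(1-\varepsilon)n}$ accepts all linear orders and has at most $(n!)^{1+\delta}$ models.*

*Proof.* Let $h_2$ be the binary entropy function. Choose an integer $K\ge\max(3,5/\delta)$ so large that $\beta=4/K^3$ satisfies $h_2(\beta)+\beta\le1/K^2$. Put $d=\lfloor n/K^2\rfloor$ and $f=\lceil2d/K\rceil$. Implied constants below may depend on $K$.

The *middle* of an order consists of the candidates in positions $\lfloor n/2\rfloor-d+1,\dots,\lfloor n/2\rfloor+d$. A set $S$ of size $\lfloor n/2\rfloor$ *fits* the order if it contains all candidates before the middle and none after it. A random $S$ fits with probability at least $2^{2d-n}/(2d+1)$. By a union bound over all orders, some family $\mathcal S$ of $n^{O(1)}2^{n-2d}$ sets contains a fitting set for every order.

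For every $S\in\mathcal S$ and every division of the numbers $1,\dots,n$ into intervals $I_1,\dots,I_K$, form the circuit
$$\Gamma_S\wedge\Gamma_{[n]\setminus S}\wedge\bigwedge_{i,j\in[K]}G_{i,j}.$$
Here $G_{i,j}$ is defined on the edges between $S\cap I_i$ and $I_j\setminus S$. It is a disjunction over all $Z\subseteq[n]$ with $|Z|\le2f$. On those of its edges that lie inside $Z$, the disjunct for $Z$ uses the projection of $\Gamma_Z$. On each of its other edges, it places the endpoint in $S$ first. Let $C$ be the disjunction of all these circuits, with the nodes $\Gamma_T$ shared. This is a DNNF circuit.

Given an order, choose a fitting $S$ and intervals with at most $f$ middle candidates each. A candidate outside $S$ can precede one in $S$ only if both are in the middle. So the order satisfies $G_{i,j}$, with $Z$ the set of middle candidates in $I_i\cup I_j$. Thus $C$ accepts every linear order. Moreover,
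$$M(C)\le2^{O(n)}\,n!\,(2^nn^{2f})^{K^2}\le n!\,2^{(4/K)n\log n+O(n)}\le(n!)^{1+\delta}.$$

It remains to bound the size. Since $2f\le\beta n+2$, each $G_{i,j}$ has size at most $n^{O(1)}2^{(h_2(\beta)+\beta)n}$. Together they contribute at most $n^{O(1)}2^{n-n/K^2}$.

To count the nodes $\Gamma_T$, choose $\eta\in(0,1/2)$ with $h_2(\eta)\le1/K^2$. At most $2^{h_2(1/2-\eta)n}$ sets $T$ have size at most $(1/2-\eta)n$. Every other set that is needed arises from a member of $\mathcal S$, or its complement, by deleting at most $\eta n+1$ elements. There are at most $n^{O(1)}2^{n-n/K^2}$ of these. Each set contributes $O(n^2)$ to the size, so $|C|\le2^{(1-\varepsilon)n}$ for a suitable $\varepsilon>0$. ∎

## 4 Conclusion & Future Research

For sizes $2^s$ with $5\log n\le s\le n$, the best DNNF approximations of the linear orders have $(\Theta(s))^n$ models from below and $2^{\Theta(n^2\log s/s)}$ models from above. The lower bounds also cover errors in both directions, under the conditions of Theorems 3–5.

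Two questions remain open. First, Theorem 4 gains a factor $\log s$ in the exponent over Theorem 3, but only for circuits that accept at least a $2^{-s}$ fraction of the orders. We have not determined how much of this gain persists when fewer orders are accepted. Second, for fixed $\delta>0$ one can ask for the best base of the exponential size of a circuit that accepts all orders and has at most $(n!)^{1+\delta}$ models. Theorem 5 and Proposition 11 show that this base is below $2$ and tends to $2$ as $\delta\to0$.
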